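# Facial reduction for side chain positioning with forbidden rotamer pairs

Claude

*Autonomous unpublished manuscript*

**Key Words:** Side Chain Positioning, Semidefinite Programming, Facial Reduction, Singularity Degree, Independent Transversals.

**AMS Subject Classification:** 90C22, 90C27, 05C69.

## Abstract

Two rotamers that collide cannot both occur in a protein conformation. Burkowski, Cheung and Wolkowicz found the minimal face of a semidefinite programming (SDP) relaxation of the side chain positioning problem (SCP) when no pair is forbidden. We extend their theorem to forbidden pairs, or *clashes*, that satisfy a weighted degree bound inside each 2-connected part of the residue graph. For such feasible instances we give the minimal face explicitly and show that one facial reduction step reaches it.

The result covers all feasible clash patterns on a forest. It also covers all instances with at most $\Delta$ clashes per rotamer and at least $2\Delta$ rotamers per residue. Both ranges are sharp. Three residues with $2k+6$ rotamers in total can require at least $k$ steps. With $2\Delta-1$ rotamers per residue, the number of steps can grow linearly in $\Delta$.

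## 1 Introduction

The side chains of a folded protein must be packed without collisions. In the discrete model of Chazelle et al. [6], one rotamer is chosen for each residue so as to minimize a sum of pairwise energies.

For $p$ residues and $n-1$ rotamers, Burkowski, Cheung and Wolkowicz [3] study an SDP relaxation of order $n$. They prove that it is equivalent to an SDP of order $n-p$ that satisfies the Slater constraint qualification (SCQ); see [3, Theorem 4.6, Propositions 4.7 and 4.9]. Collisions enter their model as very large energies, which they truncate at $10^5$. Burkowski, Im and Wolkowicz [4] use the same face, and observe that such energies act as additional *gangster constraints* $Y_{uv}=0$.

We impose these constraints exactly and ask what remains of the theorem in [3]. Our main result, Theorem 4.6, gives the minimal face and proves that the singularity degree is one, under a hypothesis that can be tested by linear programming. With no clashes it is the theorem of [3]. Together with the examples of Theorem 5.1, it yields the following picture. All instances here have a clash-free conformation, and $\Delta\ge1$ bounds the number of clashes of a rotamer.

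| Instances | Minimal face | Singularity degree |
|---|---|---|
| at least $2\Delta+1$ rotamers per residue | that of [3] | $1$ |
| at least $2\Delta$ rotamers per residue | explicit, possibly smaller | $1$ |
| $2\Delta-1$ rotamers per residue | | can be $\ge\lfloor\Delta/2\rfloor-3$ |
| clashes along a forest | explicit, possibly smaller | $1$ |
| clashes along any other fixed graph | | unbounded |

The closest general result is that of Hu [13]. He proves that Shor relaxations of nonempty linearly constrained binary sets have singularity degree at most one, and that general quadratic equations can make the degree linear in the dimension. Clashes are quadratic equations, so his upper bound does not apply here. Relaxations generated by products of linear equations are treated in [14]. The connection between Slater points and the affine hull of the feasible points is developed in [15, 21]. Tanigawa [20] proves a graph dichotomy for the singularity degree of a different problem, matrix completion.

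The number $2\Delta$ comes from the theory of independent transversals. Haxell [11] proved that classes of this size guarantee a transversal, and Szabó and Tardos [19] proved that this is sharp. We use the fractional theorem of Aharoni, Berger and Ziv [1]. Our treatment of the equality case is similar in spirit to the reconfiguration results in [5, 22], but the exceptional instances for the SDP are simpler: they are the *rings* of Definition 2.2.

### 1.1 Problem definition

Residue $i\in\{1,\dots,p\}$ has a set $\mathcal V_i$ of $m_i\ge1$ rotamers. These sets are disjoint. Their union $\mathcal V$ has $n_0$ elements, and $n=n_0+1$.

Let $\mathcal B$ be the set of pairs of distinct rotamers of the same residue. Let $\mathcal C$ be a set of pairs of rotamers from different residues, called *clashes*, and put $N(u)=\{v:uv\in\mathcal C\}$. A *conformation* $\xi$ consists of one rotamer $\xi_i$ from each $\mathcal V_i$. We seek a clash-free conformation whose characteristic vector $x$ minimizes $x^TEx$, for a given symmetric energy matrix $E$.

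### 1.2 Outline

Section 2 describes the structure of a clash set, and Section 3 gives the relaxation. The minimal face is found in Section 4. Section 5 shows that the hypotheses are sharp, and Section 6 concludes.

### 1.3 Preliminaries

We write $\mathcal S^n_+$ for the positive semidefinite cone and index $\mathbb R^n$ by $\{0\}\cup\mathcal V$. For $K\subseteq\mathcal V$, let

$$x(K)=\sum_{u\in K}x_u,\qquad \chi_K=\sum_{u\in K}e_u,\qquad g_K=e_0-\chi_K,\qquad g_i=g_{\mathcal V_i}.$$

The *lift* of a conformation is $\hat\xi=e_0+\chi_\xi$. A *clique* is a set of rotamers all of whose pairs lie in $\mathcal B\cup\mathcal C$.

Besides Hoffman's error bound for polyhedra [12], we use three known facts.

**Fact 1.1** (Aharoni, Berger and Ziv [1]). *Let the vertices of a graph of maximum degree at most $\Delta$ be partitioned into classes of size $2\Delta$. Then there is a random independent set that meets every class exactly once and contains each vertex with probability $1/(2\Delta)$.*

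**Fact 1.2** (Hall's theorem, in the form of Gale [7]). *Let $x$ be a probability vector on each of $\mathcal V_i$ and $\mathcal V_j$. These two marginals have a joint distribution vanishing on $\mathcal C$ if and only if $x(K)\le1$ for all cliques $K\subseteq\mathcal V_i\cup\mathcal V_j$.*

**Fact 1.3** (Goldman and Tucker [8]). *For a feasible system of linear equations and inequalities, there is a nonnegative combination of the slacks that vanishes on all solutions of the equations, and whose coefficients are positive exactly for the inequalities that are tight at every feasible point.*

## 2 Model Formulation

### 2.1 Pruning and the residue graph

We repeatedly delete any rotamer that clashes with all remaining rotamers of another residue. This is the arc consistency procedure [17]. It never deletes a member of a clash-free conformation. Let $\mathcal V_i^+$ and $\mathcal V^+$ denote the surviving rotamers.

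The *residue graph* $H$ has an edge $ij$ when there is a clash between $\mathcal V_i^+$ and $\mathcal V_j^+$. A *cluster* is a maximal 2-connected subgraph of $H$ with at least three vertices. Each edge of $H$ is a bridge or lies in exactly one cluster.

### 2.2 Light clusters and rings

**Definition 2.1.** Let $D$ be a cluster and $\mathcal V_D^+=\bigcup_{i\in D}\mathcal V_i^+$. We call $D$ *light* if there is a positive vector $\pi$ on $\mathcal V_D^+$ with

$$\pi(\mathcal V_i^+)=1\quad(i\in D),\qquad \pi\big(N(u)\cap\mathcal V_D^+\big)\le\tfrac12\quad(u\in\mathcal V_D^+).\tag{2.1}$$

Thus every rotamer has at most $1/2$ expected clashes with a random conformation of its cluster. Different clusters may use different vectors $\pi$. Nothing is required of the clashes along bridges.

**Definition 2.2.** A cluster is a *ring* if its residues can be numbered by $t\in\mathbb Z_\ell$, and each $\mathcal V_t^+$ can be split into nonempty sets $A_t,B_t$, so that the clashes among its surviving rotamers are exactly the pairs in $\bigcup_tA_t\times B_{t+1}$.

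We need the following weighted form of Fact 1.1; compare the linear program in [9, Section 4].

**Lemma 2.3.** *Suppose that $\pi\ge0$, that $\pi(\mathcal V_i)=1$ for all $i$, and that $\pi(N(u))\le1/2$ for all $u$. Then there is a random clash-free conformation containing each $u$ with probability $\pi_u$.*

*Proof.* The vectors $\pi$ in the statement form a rational polytope, so by convexity we may assume that $\pi$ is rational. Let $b$ be an even common denominator. Replace each $u$ by $b\pi_u$ copies, and join two copies when their originals clash. Every class now has size $b$ and every degree is at most $b/2$. Apply Fact 1.1 and identify each copy with its original. □

## 3 The SDP Relaxation

### 3.1 Forming the relaxation

Let $\mathcal I$ be any set of pairs of distinct rotamers that is disjoint from $\mathcal B\cup\mathcal C$. We study

$$\begin{array}{lll}
\min&\langle E,\bar Y\rangle\\
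\text{s.t.}&Y_{00}=1,\quad \operatorname{diag}(\bar Y)=y,\quad y(\mathcal V)=p,\\
&Y_{uv}=0&\forall\,uv\in\mathcal B\cup\mathcal C,\\
&Y_{uv}\ge0&\forall\,uv\in\mathcal I,\\
&Y=\begin{bmatrix}Y_{00}&y^T\\y&\bar Y\end{bmatrix}\succeq0 .
\end{array}\tag{3.1}$$

For $\mathcal C=\emptyset$ this is the program DSDP-1 of [3], because its block-sum constraint is equivalent to $y(\mathcal V)=p$ given the other equations.

Let $\mathcal P$ be the polyhedron defined by the linear constraints of (3.1). For $Y\in\mathcal P$ and every clique $K$ we have, as for the theta body [10],

$$e_u^TYe_u=y_u,\qquad g_K^TYg_K=1-y(K).\tag{3.2}$$

In particular $\sum_ig_i^TYg_i=0$. Hence every feasible $Y$ satisfies $Yg_i=0$, that is,

$$y(\mathcal V_i)=1,\qquad\sum_{v\in\mathcal V_i}Y_{uv}=y_u\qquad\text{for all }i,u.\tag{3.3}$$

The face found in [3] is $\mathcal K_\emptyset=\{Y\succeq0:Yg_i=0\ \forall i\}$.

### 3.2 Singularity degree

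Suppose that (3.1) is feasible. Its *minimal face* is the smallest face of $\mathcal S^n_+$ that contains the feasible set.

A *facial reduction step* [2] replaces a face $\mathcal K$ containing the feasible set by $\mathcal K\cap Z^\perp$, where $\langle Z,\cdot\rangle$ is nonnegative on $\mathcal K$ and nonpositive on $\mathcal P$. The *singularity degree* is the least number of steps leading from $\mathcal S^n_+$ to the minimal face. For $\mathcal I=\emptyset$ this is the usual definition. As in [16], no steps are charged for the polyhedral part.

The next lemma is Sturm's error bound [18]. We include the proof in order to cover the inequalities.

**Lemma 3.1.** *Suppose that $d$ steps lead from a face $\mathcal K_0$ to the minimal face. Let $Y$ range over a bounded subset of $\mathcal K_0$, and let $\varepsilon$ be its largest violation of a linear constraint. Then $Y$ is within $O(\varepsilon^{2^{-d}})$ of the feasible set.*

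*Proof.* Let $\mathcal K_j=\mathcal K_{j-1}\cap Z_j^\perp$ be the faces, and put $\varepsilon_j=\varepsilon^{2^{-j}}$. By Hoffman's bound, $\langle Z_j,Y\rangle\le O(\varepsilon)$. We show by induction that $Y$ is within $O(\varepsilon_j)$ of $\mathcal K_j$.

Write $\mathcal K_{j-1}=\{RXR^T:X\succeq0\}$ with $R^TR=I$, and let $RXR^T$ be its nearest point to $Y$. Then $R^TZ_jR\succeq0$ and $\langle R^TZ_jR,X\rangle=O(\varepsilon_{j-1})$. So the diagonal block of $X$ on the range of $R^TZ_jR$ is $O(\varepsilon_{j-1})$. Since $X$ is bounded and positive semidefinite, the off-diagonal block is $O(\varepsilon_j)$. Deleting these blocks gives a point of $\mathcal K_j$.

Hoffman's bound now gives $Y'\in\mathcal P\cap\operatorname{span}\mathcal K_d$ within $O(\varepsilon_d)$ of $Y$. The negative eigenvalues of $Y'$ are $O(\varepsilon_d)$. Mixing $Y'$, with weight $O(\varepsilon_d)$, with a fixed feasible point in the relative interior of $\mathcal K_d$ makes it feasible. □

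## 4 Facial Reduction of the SDP Relaxation

In Sections 4.1–4.4 we assume that no $\mathcal V_i^+$ is empty and that every cluster is light. We show that (3.1) is then equivalent to

$$\begin{array}{lll}
\min\limits_{X\in\mathcal S^r}&\langle\hat E,X\rangle\\
\text{s.t.}&X_{00}=1,\quad X\succeq0,\\
&(WXW^T)_{uv}=0&\forall\,uv\in\mathcal B\cup\mathcal C,\\
&(WXW^T)_{uv}\ge0&\forall\,uv\in\mathcal I,
\end{array}\qquad\hat E=W^T\begin{bmatrix}0&0\\0&E\end{bmatrix}W,\tag{4.1}$$

and that (4.1) has a positive definite feasible point. We first define $r$ and $W$.

### 4.1 The matrix $W$

Let $\Phi$ be the forest on the residues formed by all bridges of $H$ together with the edges $\{t,t+1\}$, $1\le t<\ell$, of each ring. For each edge $e=ij$ of $\Phi$ we partition $\mathcal V_i^+\cup\mathcal V_j^+$ into $c_e$ *classes*.

- For a bridge, the classes are the connected components of the bipartite graph of non-clashing pairs.
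- For the ring edge $\{t,t+1\}$, they are $A_t\cup A_{t+1}$ and $B_t\cup B_{t+1}$.

Every class meets both residues; for a bridge this follows from the pruning. Let $\mathcal U\subseteq\mathbb R^n$ be the subspace defined by

$$x_u=0\ \ (u\notin\mathcal V^+),\qquad x(\mathcal V_i)=x_0\ \ (1\le i\le p),\qquad x(\Gamma\cap\mathcal V_i)=x(\Gamma\cap\mathcal V_j),\tag{4.2}$$

where the last equation is imposed for every $ij\in\Phi$ and every class $\Gamma$ of $ij$.

**Lemma 4.1.** *The dimension of $\mathcal U$ is*

$$r=1+|\mathcal V^+|-p-\sum_{e\in\Phi}(c_e-1).\tag{4.3}$$

*Moreover, $\mathcal U$ is the range of a matrix $W\in\{0,\pm1\}^{n\times r}$ whose row $0$ is $e_0^T$.*

*Proof.* Root each tree of $\Phi$. A root $i$ has the single *cell* $\mathcal V_i^+$. The cells of any other residue $j$ are the sets $\Gamma\cap\mathcal V_j$, where $\Gamma$ is a class of the edge to its parent. There are $p+\sum_e(c_e-1)$ cells. Mark one rotamer in each.

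For a non-root $j$, the equation $x(\mathcal V_j)=x_0$ follows from the parent's equation by summing over classes. The remaining equations prescribe the sum on each cell. Working down from the roots, they determine the marked coordinates from $x_0$ and the unmarked surviving coordinates, which are arbitrary. This proves (4.3).

Let $W$ be the matrix of this parametrization. By induction down the trees, its column $0$ restricts to a unit vector on each residue. Every other column restricts to zero or to a difference of two unit vectors. □

If $\mathcal C=\emptyset$ and the last rotamer of each residue is marked, then $W$ is the matrix in [3, (4.8)].

### 4.2 An exposing matrix

As in [13], we use Fact 1.3 to build an exposing matrix. Here we apply it to the clique inequalities.

**Lemma 4.2.** *If (3.1) is feasible, then there is $Z\succeq0$ with $\langle Z,Y\rangle=0$ on $\mathcal P$ and $\operatorname{Null}(Z)\subseteq\mathcal U$.*

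*Proof.* By (3.2), the polytope

$$L=\{x\in\mathbb R^{\mathcal V}:x\ge0,\ x(\mathcal V)=p,\ x(K)\le1\text{ for all cliques }K\}$$

is nonempty. Let $\sum_u\alpha_ux_u+\sum_K\beta_K(1-x(K))$ be the combination given by Fact 1.3, and set

$$Z=\sum_u\alpha_ue_ue_u^T+\sum_K\beta_Kg_Kg_K^T .$$

By (3.2), $\langle Z,Y\rangle=0$ on $\mathcal P$. The inequalities $x(\mathcal V_i)\le1$ are tight on $L$, and their equality forms imply $x(\mathcal V)=p$. Therefore $\operatorname{Null}(Z)\cap\{x_0=1\}=\{1\}\times\operatorname{aff}L$, and $\operatorname{Null}(Z)$ is spanned by $\{1\}\times L$. It remains to verify (4.2) on this set.

Suppose that $u$ was deleted because it clashes with the whole remaining part $B$ of another residue. By induction on the order of deletion, $x(B)=1$. The clique $B\cup\{u\}$ then gives $x_u=0$.

If $\Gamma$ is a class of a bridge $ij$, then $(\Gamma\cap\mathcal V_i)\cup(\mathcal V_j^+\setminus\Gamma)$ is a clique. Hence $x(\Gamma\cap\mathcal V_i)\le x(\Gamma\cap\mathcal V_j)$, and equality follows by symmetry.

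In a ring, the clique $A_t\cup B_{t+1}$ gives $x(A_t)\le x(A_{t+1})$ for all $t\in\mathbb Z_\ell$. So all $x(A_t)$ are equal, and so are all $x(B_t)$. □

### 4.3 Null vectors of the feasible matrices

We now show that there are no further null vectors. In this subsection we discard the pruned rotamers and write $\mathcal V_i$ for $\mathcal V_i^+$.

For a set $J$ of residues, let $\mathcal F(J)$ be the feasible set of (3.1) for the instance restricted to $J$, with all nonnegativity constraints imposed. Let $\mathcal N(J)$ be the common null space of its members. When $\mathcal F(J)\neq\emptyset$, averaging gives a member whose null space is exactly $\mathcal N(J)$. Also,

$$f^T\hat\xi=0\quad\text{for all }f\in\mathcal N(J)\text{ and all clash-free conformations }\xi\text{ of }J.\tag{4.4}$$

We call $J$ *extendable* if each of its rotamers lies in a clash-free conformation of $J$. The next lemma is the main step.

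**Lemma 4.3.** *A light cluster $D$ is extendable. If $D$ is not a ring, then $\mathcal N(D)=\mathcal N_0:=\operatorname{span}\{g_i:i\in D\}$.*

*Proof.* We work inside $D$. Fix $\pi$ as in (2.1), and let $\xi$ be the random conformation of Lemma 2.3. Since $\pi>0$, the cluster is extendable. Assume that it is not a ring. Let $\mathcal T$ be the set of residues on which some $f\in\mathcal N(D)$ is not constant.

*Step 1: halves.* Call $u\in\mathcal V_i$ *free* in a clash-free conformation if that conformation misses $N(u)$. A free rotamer can be substituted for the rotamer $w$ chosen in residue $i$. By (4.4), this forces $f_u=f_w$ for all $f\in\mathcal N(D)$.

The expected size of $\xi\cap N(u)$ is at most $1/2$. Hence, for $f\in\mathcal N(D)$,

$$\tfrac12\le\Pr(u\text{ is free in }\xi)\le\Pr(f_{\xi_i}=f_u)=\pi\big(\{w\in\mathcal V_i:f_w=f_u\}\big).\tag{4.5}$$

If $f$ is not constant on $\mathcal V_i$, it therefore has exactly two level sets there, each of weight $1/2$, and equality holds throughout (4.5). We call these sets the *halves* of $\mathcal V_i$. For $i\in\mathcal T$ and $u\in\mathcal V_i$, every outcome $\xi$ of positive probability then has two properties:

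- (a) $u$ is free in $\xi$ if and only if $u$ and $\xi_i$ lie in the same half;
- (b) $|\xi\cap N(u)|\le1$.

Property (b) holds because $|\xi\cap N(u)|$ is positive with probability $1/2$ and has mean at most $1/2$. By (a), two rotamers of $\mathcal V_i$ lie in the same half exactly when they are free in the same outcomes. So the halves do not depend on $f$.

*Step 2: links.* A *link* is a pair of sets $A\subseteq\mathcal V_i$, $B\subseteq\mathcal V_j$, called its *sides*, such that $\pi(A)=\pi(B)=1/2$ and all pairs in $A\times B$ clash. By (2.1) and $\pi>0$, we have $N(u)=B$ for $u\in A$ and $N(v)=A$ for $v\in B$.

So each rotamer lies in at most one link. A residue contains at most two sides, and two sides partition it. If the links formed a cycle, including a cycle of length two, no clash would leave that cycle. As $D$ is connected, it would be a ring. Hence the links form disjoint paths.

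The members of a side have the same neighbours, so they are free in the same outcomes. Therefore a side lying in a residue of $\mathcal T$ is a half.

*Step 3: every clash between two residues of $\mathcal T$ lies in a link.* Let $i,j\in\mathcal T$, and suppose that $u$ in the half $A\subseteq\mathcal V_i$ clashes with $v$ in the half $B\subseteq\mathcal V_j$. Take an outcome $\xi$ of positive probability with $\xi_j=v$. By (a) and (b), $\xi_i\notin A$ and $\xi\cap N(u)=\{v\}$.

Every $v'\in B$ is free in $\xi$, so it can be substituted for $v$. If $v'$ did not clash with $u$, then $u$ would be free in the new conformation. This would give $f_u=f_{\xi_i}$ for all $f\in\mathcal N(D)$, contrary to $\xi_i\notin A$. So $u$ clashes with all of $B$. Applying the same argument to each clash $v'u$, with the roles exchanged, shows that $(A,B)$ is a link.

*Step 4: a perturbation.* Number the residues on a path of links $1,\dots,\ell$. Split each into sets $A_t,B_t$ of weight $1/2$, so that the links are $(A_t,B_{t+1})$ for $t<\ell$. A residue of $\mathcal T$ that is on no link counts as a path with $\ell=1$, split into its halves.

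For small $\theta>0$, define a random conformation $\zeta$ as follows.

- Independently for each path, draw $\tau\in\{0,\dots,\ell\}$. Each of $1,\dots,\ell-1$ has probability $\theta$, and $0$ and $\ell$ share the rest equally.
- Choose $\zeta_t$ from $B_t$ if $t\le\tau$ and from $A_t$ if $t>\tau$, with probabilities $2\pi$.
- In residues on no path, choose according to $\pi$.

The conformation $\zeta$ may contain clashes, but it never meets both sides of a link. Its marginal vector $x$ tends to $\pi$ as $\theta\to0$.

Consider a clique $A\cup B$ with nonempty parts $A\subseteq\mathcal V_i$ and $B\subseteq\mathcal V_j$. Both parts have weight at most $1/2$. If they do not form a link, then $\pi(A\cup B)<1$, so $x(A\cup B)<1$ for small $\theta$. If they form a link, then $x(A\cup B)\le1$ by construction. Thus Fact 1.2 applies to $x$ for every pair of residues.

Define a symmetric matrix $Y^1$ with row $0$ equal to $(1,x^T)$ and diagonal blocks $\operatorname{Diag}(x|_{\mathcal V_i})$. For distinct $i,j\in\mathcal T$, let block $(i,j)$ be the joint distribution of $(\zeta_i,\zeta_j)$. It vanishes on $\mathcal C$ by Step 3. For all other pairs, use a joint distribution given by Fact 1.2. Then $Y^1$ is nonnegative, satisfies all the linear constraints, and annihilates $\mathcal N_0$.

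Let $f\in\mathcal N(D)\setminus\mathcal N_0$. After subtracting a member of $\mathcal N_0$, we may assume that $f$ vanishes on the residues outside $\mathcal T$. Then

$$f^TY^1f=\mathbb E\,(f^T\hat\zeta)^2 .$$

If $f$ were constant on every residue, (4.4) would put it in $\mathcal N_0$. So $f$ differs on the two halves of some residue, say residue $t$ of some path. Changing $\tau$ from $t-1$ to $t$ changes the half used in this residue only, and so it changes $f^T\hat\zeta$. Hence $f^TY^1f>0$.

Finally, take $Y^0\in\mathcal F(D)$ with null space $\mathcal N(D)$. On the unit sphere of $\mathcal N_0^\perp$, the form $Y^1$ is positive wherever the nonnegative form $Y^0$ vanishes. By compactness, $Y^0+\eta Y^1$ is positive definite on $\mathcal N_0^\perp$ for small $\eta>0$. So $(Y^0+\eta Y^1)/(1+\eta)$ belongs to $\mathcal F(D)$ and has null space $\mathcal N_0$. □

**Lemma 4.4.** *Let $J_1,J_2$ be extendable, with $J_1\cap J_2=\{j\}$ and no clash between $J_1\setminus\{j\}$ and $J_2\setminus\{j\}$. Then $J=J_1\cup J_2$ is extendable and, padding vectors with zeros,*

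$$\mathcal N(J)=\mathcal N(J_1)+\mathcal N(J_2).$$

*Proof.* Clash-free conformations of $J_1$ and $J_2$ that agree at $j$ can be joined, so $J$ is extendable. Members of $\mathcal F(J)$ restrict to members of $\mathcal F(J_1)$ and $\mathcal F(J_2)$. With positive semidefiniteness, this gives the inclusion $\supseteq$.

For each $w\in\mathcal V_j$, fix a clash-free conformation $\xi^w$ of $J_2$ containing $w$. Define

$$Px=x+\sum_{w\in\mathcal V_j}x_w\,\chi_{\xi^w\setminus\{w\}},$$

where $x$ is indexed by $0$ and the rotamers of $J_1$. For $Y\in\mathcal F(J_1)$, the matrix $PYP^T$ is nonnegative and positive semidefinite. It restricts to $Y$ on $J_1$ and to $\sum_wy_w\hat\xi^w(\hat\xi^w)^T$ on $J_2$. So it belongs to $\mathcal F(J)$. By symmetry, every member of $\mathcal F(J_2)$ also extends to a member of $\mathcal F(J)$.

Let $f\in\mathcal N(J)$. Then $P^Tf\in\mathcal N(J_1)\subseteq\mathcal N(J)$. The vector $f-P^Tf$ lies in $\mathcal N(J)$ and is supported on the rotamers of $J_2$. Since every member of $\mathcal F(J_2)$ extends, this vector lies in $\mathcal N(J_2)$. □

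**Lemma 4.5.** *The set $J$ of all residues is extendable, and $\mathcal N(J)$ is contained in the span of the vectors $g_i$ and $\chi_{\Gamma\cap\mathcal V_i}-\chi_{\Gamma\cap\mathcal V_j}$, where $ij\in\Phi$ and $\Gamma$ is a class of $ij$.*

*Proof.* For $p=1$ this follows from (4.4). If $H$ is disconnected, connect it by extra bridges that carry no clashes. Each has one class, whose vector is $g_j-g_i$. The bridges and clusters can now be ordered so that each after the first meets the union of its predecessors in one residue. By Lemma 4.4 it suffices to treat them separately. Lemma 4.3 covers the clusters that are not rings.

A bridge $ij$ is extendable by the pruning. By (4.4), a null vector $f$ satisfies $f_0+f_u+f_v=0$ on all non-clashing pairs. So $f$ has a constant value $\alpha_\Gamma$ on $\Gamma\cap\mathcal V_i$ and the value $-f_0-\alpha_\Gamma$ on $\Gamma\cap\mathcal V_j$. That is,

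$$f=f_0g_j+\sum_\Gamma\alpha_\Gamma\big(\chi_{\Gamma\cap\mathcal V_i}-\chi_{\Gamma\cap\mathcal V_j}\big).$$

In a ring, all conformations inside $\bigcup_tA_t$ or inside $\bigcup_tB_t$ are clash-free. So a null vector $f$ is constant on each $A_t$ and each $B_t$. Subtract multiples of the $g_t$ to make it vanish on every $B_t$. Then (4.4) gives $f=\sum_t\alpha_t\chi_{A_t}$ with $\sum_t\alpha_t=0$. This is a combination of the vectors $\chi_{A_t}-\chi_{A_{t+1}}$, $t<\ell$. □

### 4.4 The minimal face

**Theorem 4.6.** *Suppose that no $\mathcal V_i^+$ is empty and that every cluster is light. Then the following hold for every $\mathcal I$.*

1. *The relaxation (3.1) is feasible. Its minimal face is $W\mathcal S^r_+W^T$, with $r$ given by (4.3), and its singularity degree is one.*
2. *It is equivalent to (4.1) through $Y=WXW^T$. The program (4.1) has a feasible point $X\succ0$, and its dual satisfies SCQ.*
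3. *The point $X\succ0$ can be chosen so that every inequality is strict, except those forced to be tight by the linear constraints of (4.1) alone. If $r=n-p$, there are no exceptions.*

*Proof.* 1. Take a matrix whose null space is the space $\mathcal N(J)$ of Lemma 4.5, and add zero rows and columns for the pruned rotamers. We obtain a nonnegative matrix $Y^*$, feasible for every $\mathcal I$, whose range $\mathcal R(Y^*)$ contains $\mathcal U$. With $Z$ from Lemma 4.2,

$$\mathcal U\subseteq\mathcal R(Y^*)\subseteq\operatorname{Null}(Z)\subseteq\mathcal U .$$

So the face $\mathcal S^n_+\cap Z^\perp=W\mathcal S^r_+W^T$ contains the feasible set and has $Y^*$ in its relative interior. It is therefore the minimal face, and one step reaches it. At least one step is needed, by (3.3).

2\. If $X$ is feasible for (4.1), then $Y=WXW^T$ satisfies $Y_{00}=1$ and $Yg_i=0$. Together with the zeros on $\mathcal B$, this gives $\operatorname{diag}(\bar Y)=y$ and $y(\mathcal V)=p$. The converse and the point $X\succ0$ come from Item 1.

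Since $W^T\chi_{\mathcal V_i}=e_0$, we have

$$W^TW=(1+p)e_0e_0^T-\sum_{uv\in\mathcal B}W^T(e_ue_v^T+e_ve_u^T)W .$$

So the span of the equality constraint matrices contains a positive definite matrix. Give the inequalities any positive multipliers, and add a large multiple of $W^TW$ to the dual slack. This yields a dual Slater point.

3\. For the first claim, move $X$ slightly towards a relative interior point of the polyhedron defined by the linear constraints of (4.1).

Now let $r=n-p$, so that $\operatorname{Null}(Y^*)=\operatorname{span}\{g_1,\dots,g_p\}$. Let $u\in\mathcal V_i$ and $v\in\mathcal V_j$ be a non-clashing pair, $i\ne j$. The null space is orthogonal to the lift of every conformation containing $u$ and $v$, clash-free or not. So it contains neither $e_u$ nor $e_v$, nor $g_K$ for any clique $K\subseteq(\mathcal V_i\cup\mathcal V_j)\setminus\{u,v\}$. By (3.2), $y^*_u>0$, $y^*_v>0$, and $y^*(K)<1$ for these cliques.

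For small $\varepsilon>0$, Fact 1.2 therefore applies to $(y^*-\varepsilon e_u-\varepsilon e_v)/(1-\varepsilon)$ on $\mathcal V_i\cup\mathcal V_j$. Hence the two marginals of $y^*$ have a joint distribution that vanishes on $\mathcal C$ and is positive at $uv$. Moving block $(i,j)$ of $Y^*$, and its transpose, slightly towards this distribution preserves feasibility and the null space. Finally, average over all pairs $uv$. □

**Corollary 4.7.** *Theorem 4.6 applies in each of the following cases.*

1. *The clashes lie along the edges of a forest on the residues, and a clash-free conformation exists.*
2. *Every rotamer has at most $\Delta\ge1$ clashes, and $m_i\ge2\Delta$ for all $i$.*

*In the second case, if $m_i\ge2\Delta+1$ for all $i$, then $r=n-p$ and the minimal face is $\mathcal K_\emptyset$.*

*Proof.* In the first case there are no clusters. In the second, nothing is pruned and the weights $\pi_u=1/m_i$, $u\in\mathcal V_i$, satisfy (2.1). A residue on a ring, or on a bridge with $c_e\ge2$, is covered by two sets of the form $N(u)$. So it has at most $2\Delta$ rotamers. The last claim now follows from (4.3). □

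The bound $2\Delta+1$ is best possible: a ring on three residues with $|A_t|=|B_t|=\Delta$ has $r=n-p-2$.

### 4.5 Stability

The Slater point in [3] gives all but one rotamer of each residue the probability $1/(2(n_0-p))$, so it approaches the boundary as the protein grows. Strictly below the threshold $1/2$ there is a margin that does not depend on $p$, even with clashes.

**Proposition 4.8.** *Suppose that $\pi$ restricts to a probability vector $\pi^i$ on each $\mathcal V_i$, and that $\pi(N(u))\le\delta<1/2$ for all $u\in\mathcal V$. Then (3.1) has a feasible point $Y\ge0$ with*

$$\bar Y-yy^T\succeq\frac{1-2\delta}{16}\bigoplus_{i=1}^p\Big(\operatorname{Diag}(\pi^i)-\pi^i(\pi^i)^T\Big).$$

*Proof.* Draw $\xi$ as in Lemma 2.3, and independently draw a proposal $u_i$ from each $\pi^i$. Call $i$ *movable* if $N(u_i)$ misses $\xi$ and all the proposals. For each movable $i$, replace $\xi_i$ by $u_i$ on an independent fair coin toss. The resulting conformation $\zeta$ is clash-free. Set $Y=\mathbb E\,\hat\zeta\hat\zeta^T$. For $f\in\mathbb R^{\mathcal V}$, conditioning on everything except the coins gives

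$$f^T(\bar Y-yy^T)f=\operatorname{Var}\Big(\sum_if_{\zeta_i}\Big)\ge\frac14\sum_i\mathbb E\big[\mathbf 1_{\{i\text{ movable}\}}(f_{u_i}-f_{\xi_i})^2\big].$$

Let $\mu_i$ be a median of $f$ under $\pi^i$, and condition on $u_i=u$. With probability at least $1/2-\delta$, the conformation $\xi$ misses $N(u)$ and $\mu_i$ lies weakly between $f_u$ and $f_{\xi_i}$. Independently, the other proposals miss $N(u)$ with probability at least $1/2$. So the $i$-th expectation is at least

$$\frac{1-2\delta}{4}\sum_{u\in\mathcal V_i}\pi_u(f_u-\mu_i)^2\ \ge\ \frac{1-2\delta}{4}\operatorname{Var}_{\pi^i}(f).\qquad\square$$

Theorem 4.6 also controls the energy ceiling used in [3]. Impose all nonnegativity constraints. Let $d(\infty)$ be the optimal value of (3.1). Let $d(M)$ be the optimal value when, for $uv\in\mathcal C$, the equation $Y_{uv}=0$ is relaxed to $Y_{uv}\ge0$ and $E_{uv}$ is set to $M$.

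**Corollary 4.9.** *For a fixed instance satisfying the hypotheses of Theorem 4.6, we have $0\le d(\infty)-d(M)=O(1/M)$. If $r=n-p$, then $d(M)=d(\infty)$ for all large $M$.*

*Proof.* Clearly $d(M)\le d(\infty)$. The feasible set for $d(M)$ is a bounded subset of $\mathcal K_\emptyset$. For $Y$ in this set, put $\varepsilon=\sum_{uv\in\mathcal C}Y_{uv}$. By Lemma 3.1 with $d=1$, there is a constant $\kappa$, independent of $M$, such that the objective value of $Y$ is at least

$$d(\infty)-\kappa\sqrt\varepsilon+2M\varepsilon\ \ge\ d(\infty)-\kappa^2/(8M).$$

If $r=n-p$, apply the lemma with $\mathcal K_0=\mathcal K_\emptyset$ and $d=0$. This replaces $\sqrt\varepsilon$ by $\varepsilon$. □

## 5 Sharpness of the Hypotheses

**Theorem 5.1.** *Let $k\ge1$. Each of the following classes contains an instance that has a clash-free conformation and needs at least $k$ facial reduction steps. This holds for every $\mathcal I$, whether the reduction starts from $\mathcal S^n_+$ or from $\mathcal K_\emptyset$.*

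1. *Instances with $p=3$ and $n_0=2k+6$.*
2. *Instances whose clashes lie along the edges of any prescribed graph that contains a cycle.*
3. *Instances with at most $\Delta$ clashes per rotamer and all $m_i=2\Delta-1$, for any prescribed $\Delta\ge2k+6$.*

In Item 3 nothing is pruned, and the uniform weights satisfy (2.1) with $\Delta/(2\Delta-1)$ in place of $1/2$. So Theorem 4.6 fails for every constant larger than $1/2$.

### 5.1 Three residues

We realize the chain of square roots in Sturm's example [18] by clashes alone. Let $j(t)=1$ for odd $t$ and $j(t)=2$ for even $t$. Put

$$\mathcal V_3=\{b_*,b_1,\dots,b_k\},\qquad\mathcal V_j=\{c_j^+,c_j^-\}\cup\{a_t:0\le t\le k,\ j(t)=j\}\quad(j=1,2).$$

The $k+4$ *base conformations* are $S_t=\{a_{t-1},a_t,b_t\}$ for $1\le t\le k$, and the four sets $\{c_1^\pm,c_2^\pm,b_*\}$. We allow the pairs inside base conformations, and also the pairs

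$$b_tc^+_{j(t)},\qquad a_{t-1}c^-_{j(t)}\qquad(1\le t\le k).$$

All other pairs from different residues clash. Let $h_t(Y)$ denote the entry of $Y$ at $b_tc^+_{j(t)}$, and put $h_0=0$.

**Lemma 5.2.** *Every feasible $Y$ has $h_k(Y)=0$, even when $\mathcal I=\emptyset$.*

*Proof.* For $0\le t<k$ let $v_t=e_{b_t}+e_{b_{t+1}}-e_{a_t}$, where $e_{b_0}=0$. Apply (3.3) between residues $3$ and $j(t)$. Omitting the terms with $b_0$, we get

$$y_{a_t}=Y_{a_tb_t}+Y_{a_tb_{t+1}},\qquad y_{b_t}=Y_{a_tb_t}+h_t(Y),\qquad y_{b_{t+1}}=Y_{a_tb_{t+1}}.$$

It follows that $v_t^TYv_t=h_t(Y)$. Also, $c^+_{j(t+1)}$ clashes with $a_t$, and with $b_t$ if $t\ge1$. So the corresponding coordinate of $Yv_t$ is $h_{t+1}(Y)$. Thus $h_t(Y)=0$ implies $Yv_t=0$, which implies $h_{t+1}(Y)=0$. □

**Lemma 5.3.** *Let $\gamma=1/(7(k+4)^2)$ and $0<s\le1$. There is a nonnegative matrix $Y(s)\succeq0$ that satisfies all constraints of (3.1) except the clash equations, and for which*

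$$\sum_{uv\in\mathcal C}Y(s)_{uv}\le2\gamma^2s,\qquad h_k(Y(s))=\gamma^2s^{2^{-k}}.$$

*Proof.* Put $\eta_t=\gamma^2s^{2^{-t}}$ for $0\le t\le k$, so that $\eta_{t-1}\le\eta_t=\gamma\sqrt{\eta_{t-1}}$. Set $S_0=S_1$. For $0\le t\le k$, obtain $G_t^\pm$ from $S_t$ by replacing $a_t$ with $c^\pm_{j(t)}$.

Give each $G_t^\pm$ the weight $\eta_t/2$, and each base conformation the weight

$$w=\frac{1-\sum_t\eta_t}{k+4}\ \ge\ \frac1{2(k+4)}\ \ge\ k\gamma^2 .$$

Let $Q$ be the weighted sum of the matrices $\hat\xi\hat\xi^T$ over these conformations. For $1\le t\le k$ define

$$\rho_t=e_{b_t}-e_{b_*}-e_{a_{t-1}}+\tfrac12\big(e_{c^+_{j(t-1)}}+e_{c^-_{j(t-1)}}\big),\qquad\sigma_t=e_{c^+_{j(t)}}-e_{c^-_{j(t)}},$$

and set

$$Y(s)=Q+\sum_{t=1}^k\frac{\eta_t}2\big(\rho_t\sigma_t^T+\sigma_t\rho_t^T\big).$$

The added terms change neither row $0$ nor the diagonal blocks. For $t\ge1$, the conformations $G_t^\pm$ put mass $\eta_t/2$ on each of the clashes $b_tc^-_{j(t)}$ and $a_{t-1}c^+_{j(t)}$. The $t$-th added term moves these masses to the allowed pairs $b_tc^+_{j(t)}$ and $a_{t-1}c^-_{j(t)}$.

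The only other entries that change are those among $b_*,c_1^\pm,c_2^\pm$ in different residues. They are at least $w$ in $Q$ and change by at most $k\gamma^2/2$. So $Y(s)\ge0$ and $h_k(Y(s))=\eta_k$. The remaining mass on $\mathcal C$ comes from $G_0^\pm$ and is at most $2\eta_0$.

It remains to prove $Y(s)\succeq0$. Let $\bar G_t$ be the average of the lifts of $G_t^\pm$, and let $\bar S_*$ be the average of the lifts of the four base conformations containing $b_*$. Then

$$\rho_t=\bar G_t-\bar S_*+2(\bar G_{t-1}-\hat S_{t-1}),$$

and $\sigma_t$ is the difference of the lifts of two base conformations. For $f\in\mathbb R^n$, the Cauchy–Schwarz inequality gives

$$(f^T\rho_t)^2\le\Big(\frac1{\eta_t}+\frac1{4w}+\frac4{\eta_{t-1}}+\frac4w\Big)f^TQf\le\frac{10}{\eta_{t-1}}f^TQf,$$

$$(f^T\sigma_t)^2\le\frac2wf^TQf\le4(k+4)f^TQf .$$

Hence $|f^T(Y(s)-Q)f|\le k\gamma\sqrt{40(k+4)}\,f^TQf\le f^TQf$. □

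### 5.2 Proof of Theorem 5.1

*Item 1.* The matrices $Y(s)$ are bounded and lie in $\mathcal K_\emptyset$. They violate the constraints by $O(s)$. By Lemma 5.2, their distance from the feasible set is at least $\gamma^2s^{2^{-k}}$. Letting $s\to0$ in Lemma 3.1 gives $d\ge k$.

For the other items it suffices to enlarge this instance so that $h_k$ still vanishes on the feasible set and $Y(s)$ extends with violation $O(s)$.

*Item 2.* Let $1,\dots,\ell$ be a cycle in the prescribed graph. Keep residues $1$ and $2$, with their mutual clashes. Make each of the residues $3,\dots,\ell$ a copy of $\mathcal V_3$. Between consecutive copies, allow only the pairs $uu'$ in which $u'$ is the copy of $u$. Place the old clashes of $\mathcal V_3$ with $\mathcal V_2$ on the edge $\{2,3\}$, and those with $\mathcal V_1$ on the edge $\{\ell,1\}$. Give every other residue a single rotamer without clashes.

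By (3.3), $y_u=Y_{uu'}=y_{u'}$, so a feasible $Y$ satisfies $Ye_u=Ye_{u'}$. Its restriction to residues $1,2,3$ is therefore feasible for the old instance, and Lemma 5.2 applies. We extend $Y(s)$ by duplicating rows and columns, using row $0$ for the single rotamers.

*Item 3.* Pad the three residues to size $2\Delta-1$ with dummy rotamers, $q$ in total. Let $\ell=2\Delta-1+q$. Add residues $A_t\cup B_t$ of size $2\Delta-1$, for $t\in\mathbb Z_\ell$, with clashes $A_t\times B_{t+1}$. Add one more residue $\{z_1,\dots,z_{2\Delta-1}\}$. Then proceed as follows.

- For $1\le t\le2\Delta-1$, take $|B_t|=\Delta-1$ and let $z_t$ clash with all of $A_{t-1}$.
- For the other $q$ values of $t$, take $|A_t|=\Delta-1$. Match these values with the dummies, and let the dummy of $t$ clash with all of $B_{t+1}$.

Every $A_t$ and $B_t$ has size at most $\Delta$. An additional clash is given only to those of their members that had $\Delta-1$ clashes. The original rotamers have at most $2k+6$ clashes. So every rotamer has at most $\Delta$ clashes.

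Let $Y$ be feasible. The cliques $K_t=A_t\cup B_{t+1}$ satisfy $\sum_t(1-y(K_t))=0$. By (3.2), $Yg_{K_t}=0$, so the vector $Y\chi_{A_t}$ does not depend on $t$. This vector therefore vanishes at every $z_t$. Summing these coordinates and using (3.3) gives $y(A_t)=0$, and hence $y(B_t)=1$, for all $t$.

Each dummy forms a clique with some $B_t$, so its row in $Y$ vanishes. Thus $Y$ restricts to a feasible matrix of the old instance, and Lemma 5.2 applies.

To extend $Y(s)$, select $z_1$ and one rotamer from each $B_t$. Give the selected rotamers copies of row and column $0$, and give the other new rotamers zeros. This creates no new violation. The same selection extends any base conformation to a clash-free conformation. □

The three-residue instance also shows that Corollary 4.9 needs a hypothesis.

**Corollary 5.4.** *In the instance of Section 5.1, give the pair $b_kc^+_{j(k)}$ the energy $-1$, and set all other energies outside $\mathcal C$ to $0$. Then, for $M\ge1$,*

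$$d(\infty)-d(M)\ge\gamma^2(4M)^{-1/(2^k-1)}.$$

*Proof.* By Lemma 5.2, $d(\infty)=0$. By Lemma 5.3, $d(M)\le-2\gamma^2s^{2^{-k}}+4M\gamma^2s$. Take $s=(4M)^{-2^k/(2^k-1)}$. □

So an error of at most $\gamma^2/2$, which is inverse polynomial in $n_0$, can require a ceiling that is doubly exponential in $n_0$.

## 6 Conclusion

The facial reduction of [3] extends to forbidden rotamer pairs whenever pruning leaves every residue nonempty and every cluster is light. The only new equations of the minimal face come from pruned rotamers, bridges and rings, and one step exposes all of them. A single unrestricted cycle, or any increase of the constant $1/2$, allows arbitrarily large singularity degree. These are worst-case statements, and we have not tested how often the hypothesis holds for proteins in the Protein Data Bank.
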